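# A local criterion for the dual greedy algorithm on convex geometries and consecutive lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kashiwabara and Okamoto proved that the dual greedy algorithm solves the linear program over the extreme sets of a convex geometry for every non-negative objective if and only if the right-hand side is c-submodular. We extend this characterization to all non-negative real matrices whose row supports form a consecutive lattice. This class includes convex geometries and interval greedoids with arbitrary positive coefficients. For an $m\times n$ matrix, the criterion consists of $O(mn^2)$ explicit linear inequalities. For 0-1 matrices in the class we reduce it to the unique minimal system. For convex geometries with 0-1 coefficients this leaves one inequality per diamond of the lattice, and we find the exact worst-case error of the algorithm when these inequalities hold only approximately. Without consecutiveness, deciding whether the algorithm is always optimal is coNP-hard.

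**Key words:** Consecutive lattice; Convex geometry; Greedy algorithm; Interval greedoid; Submodularity

## 1 Introduction

Edmonds [2] showed that submodularity is the condition under which a greedy algorithm solves linear programs indexed by all subsets of a finite set. Faigle–Kern [5] and Krüger [13] carried this over to the antichains of a poset, and Kashiwabara–Okamoto [11] to the extreme sets of a convex geometry. In this paper we strengthen the theorem of Kashiwabara and Okamoto. We enlarge the family of index sets, allow arbitrary positive coefficients, and determine which inequalities are really needed in the 0-1 case.

Let $E$ be a set of $n$ elements. A *consecutive lattice* on $E$ is a family $\mathcal A\subseteq 2^E$ containing $\emptyset$, with a lattice order $\preceq$ such that

- (L1) $X\subseteq Y$ implies $X\preceq Y$;
- (L2) $X\preceq Y\preceq Z$ implies $X\cap Z\subseteq Y$;
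- (L3) $X\vee Y\subseteq X\cup Y$.

No condition is imposed on the meet. We write $\top$ for the greatest member. By (L3), every $Q\subseteq E$ contains a greatest member, denoted by $\lfloor Q\rfloor$. Likewise, for $a\in X\in\mathcal A$ there is a greatest member $W\preceq X$ with $a\notin W$, denoted by $X_a$. We put
$$X\sqcap Y=\lfloor (X\wedge Y)\cap(X\cup Y)\rfloor,\qquad X\diamond Y=\lfloor (X\cap Y)\setminus(X\vee Y)\rfloor .$$

A *convex geometry* is an intersection-closed family $\mathcal L\subseteq 2^E$ containing $\emptyset$ and $E$, in which every member other than $E$ can be enlarged to a member by adding one element. Let $\tau$ be its closure operator, and put $\mathrm{ex}(A)=\{a\in A: A\setminus\{a\}\in\mathcal L\}$ for $A\in\mathcal L$. These *extreme sets* form a consecutive lattice $\mathrm{ex}(\mathcal L)$, in which $X\preceq Y$ means $\tau(X)\subseteq\tau(Y)$. Subsets of extreme sets are extreme [11, Lemma 2.2], so here $\sqcap$ and $\diamond$ are the reduced meet and the residue of [11]. Section 2 gives further examples.

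For each $X\in\mathcal A$, fix a vector $r_X\in\mathbb R_+^E$ whose support is exactly $X$. The *0-1 case* is the case in which $r_X$ is the characteristic vector $\chi^X$. Fix also a set $S\subseteq E$ of sign-constrained elements such that $\{e\}\in\mathcal A$ for every $e\notin S$. Given $c\in\mathbb R^E_+$ and $f:\mathcal A\to\mathbb R$ with $f(\emptyset)=0$, consider the dual pair

$$\text{(P)}\qquad \max\ c\cdot x\quad\text{s.t.}\quad r_X\cdot x\le f(X)\ \ (X\in\mathcal A),\qquad x(e)\le 0\ \ (e\in S);$$

$$\text{(D)}\qquad \min\ \sum_X f(X)y(X)\quad\text{s.t.}\quad y\ge0,\qquad \sum_X y(X)r_X(e)\ \begin{cases}\le c(e)&(e\in S),\\ =c(e)&(e\notin S).\end{cases}$$

The assumption on $S$ says precisely that (D) is feasible for every $c\ge 0$. If $S=E$, changing the signs of $f$ and $x$ turns (P) into a covering problem and (D) into a packing problem.

```
Input   X in A and u in R^E
y <- 0;  w <- u;  W <- X;
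while W is not empty do
    choose a in W minimizing w(a)/r_W(a);
    y(W) <- w(a)/r_W(a);
    w <- w - y(W) r_W;
    W <- W_a;
Output  y
```
Figure 1: The dual greedy procedure, started at $X$ with weights $u$.

The *dual greedy algorithm* (G) is the procedure of Fig. 1 with $X=\top$ and $u=c$. We say that (G) *works* if its output is optimal for (D) for every $c\in\mathbb R_+^E$. As the proofs show, the tie-breaking rule does not affect this property.

**Theorem 1.1 (Kashiwabara–Okamoto [11]).** *Let $\mathcal A=\mathrm{ex}(\mathcal L)$ for a convex geometry $\mathcal L$, with 0-1 coefficients and $S=\emptyset$. Then (G) works if and only if $f$ is c-submodular, that is,*
$$f(X\vee Y)+f(X\sqcap Y)+f(X\diamond Y)\le f(X)+f(Y)$$
*whenever $\chi^X+\chi^Y=\chi^{X\vee Y}+\chi^{X\sqcap Y}+\chi^{X\diamond Y}$.*

Several wider frameworks are known. Fujishige [9] related dual greedy systems to choice functions and studied their submodularity and facial structure. Hirai [10] treated them through greedy fans and regular triangulations. Faigle–Kern–Peis [6] showed, for general ranked set families, that the greedy algorithm is optimal exactly when an associated functional is concave. A concavity condition of this kind can be tested on pairs of adjacent greedy solutions, but the number of such pairs may be exponential in the size of the matrix.

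Explicit sufficient conditions for ordered set families were given by Frank [8], Faigle–Peis [7] and Faigle–Grabisch [3]. Peis–Verschae–Wierz [14] use (L3) and the operation $X\mapsto X_a$ for weighted matrices. They assume a modular lattice and monotone columns, and give sufficient conditions for approximating the integer problem. To our knowledge, no necessary and sufficient condition of polynomial size was known for consecutive lattices with arbitrary coefficients.

Let $F_X(u)=\sum_W y(W)f(W)$, where $y$ is the output of Fig. 1 under any fixed tie-breaking rule. This is a linear form in $f$. We allow $u$ to have negative entries. We call $f$ *locally submodular* if every $X\in\mathcal A$ satisfies the following two conditions.

*Exchange inequalities.* For all $a,b\in X$ with $b\in X_a$ and $a\in X_b$,
$$f(X)+F_{X_a\wedge X_b}\big(\alpha r_{X_a}+\beta r_{X_b}-r_X\big)\le \alpha f(X_a)+\beta f(X_b),\tag{1.1}$$
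where $\alpha=r_X(b)/r_{X_a}(b)$ and $\beta=r_X(a)/r_{X_b}(a)$.

*Sign inequalities.* For all $a\in X\cap S$,
$$f(X)+F_{X_a}(-r_X)\le 0.\tag{1.2}$$

Our main theorem is the following.

**Theorem 1.2.** *For every consecutive lattice $\mathcal A$ and all $(r_X)$ and $S$ as above, (G) works if and only if $f$ is locally submodular.*

There are at most $|\mathcal A|\,n(n+1)/2$ inequalities, and each is produced by one execution of Fig. 1. So, for an explicitly given instance, one can decide in polynomial time whether (G) works.

In the 0-1 case the criterion has a closed form, which we can make irredundant.

**Theorem 1.3.** *In the 0-1 case, (G) works if and only if the following hold.*

1. *For every $X\in\mathcal A$ and every two distinct lower covers $Y,Y'$ of $X$,*
$$f(X)+f(Y\sqcap Y')+f(Y\diamond Y')\le f(Y)+f(Y').\tag{1.3}$$
2. *For every $X\in\mathcal A$ that has exactly one lower cover $Y$ and satisfies $(X\setminus Y)\cap S\ne\emptyset$,*
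$$f(X)+f(\lfloor Y\setminus X\rfloor)\le f(Y).\tag{1.4}$$

*These inequalities define a full-dimensional cone in $\mathbb R^{\mathcal A\setminus\{\emptyset\}}$, and they correspond bijectively to its facets.*

We call (1.3) the *diamond inequalities*. For convex geometries they form a subfamily of the inequalities in Theorem 1.1, and they also control the error of the algorithm.

**Theorem 1.4.** *In the setting of Theorem 1.1, let $n\ge2$ and $\varepsilon\ge0$, and suppose that no diamond inequality is violated by more than $\varepsilon$. Then for every $c\in\mathbb R_+^E$, the value of the output of (G) exceeds the optimum of (D) by at most*
$$\tfrac12(2^{n-1}-1)\,\varepsilon\,\|c\|_1 .$$
*For every $n\geq2$ and $\varepsilon\geq 0$, equality holds for some $\mathcal L$, $f$ and $c\neq0$.*

Section 2 collects properties and examples of consecutive lattices. Section 3 proves Theorem 1.2. Section 4 derives Theorems 1.3 and 1.4, treats some special cases, and proves the hardness result. Section 5 contains concluding remarks.

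## 2 Some properties of consecutive lattices

Let $U(X)$ denote the union of all members $W\preceq X$.

**Lemma 2.1.** *Let $X\in\mathcal A$, and let $a,b\in X$ be distinct in (c).*

- *(a) For $a\in X$ and $W\preceq X$, we have $W\preceq X_a$ if and only if $a\notin W$. In particular, $a\notin U(X_a)$.*
- *(b) If $Y\preceq X$, then $X\cap U(Y)\subseteq Y$.*
- *(c) We have $b\notin X_a$ if and only if $X_a\preceq X_b$, and in this case $b\in S$. If $b\in X_a$, then $(X_a)_b=X_a\wedge X_b$.*
- *(d) If $W\prec X$, then $X\setminus W\neq\emptyset$. If $W$ is a lower cover of $X$, then $X_b=W$ for every $b\in X\setminus W$.*

*Proof.* Part (b) is (L2). In (a), the if-part is the definition of $X_a$. Conversely, if $a\in W\preceq X_a$, then (L2) gives $a\in X_a$, a contradiction.

The equivalence in (c) follows from (a). So does the formula for $(X_a)_b$, since both sides are the greatest member below $X$ that avoids $a$ and $b$. If $b\notin S$, then $\{b\}\preceq X$ by (L1). Hence $\{b\}\preceq X_a$ by (a), and $b\in X_a$ by (L2).

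In (d), the first assertion follows from (L1) and the second from $W\preceq X_b\prec X$. □

Next we describe how consecutive lattices arise. A map $C:2^E\to2^E$ with $C(T)\subseteq T$ is a *choice function*; empty values are allowed. A set is *reachable* if it is obtained from $E$ by repeatedly deleting from the current set $T$ an element of $C(T)$.

**Proposition 2.2.** *Suppose that a choice function $C$ satisfies*

- *(C1) $C(T)\subseteq T'\subseteq T$ implies $C(T')=C(T)$;*
- *(C2) $T\subseteq T'\subseteq T''$ implies $C(T)\cap C(T'')\subseteq C(T')$.*

*Then its image $\mathcal A$ is a consecutive lattice, where $X\preceq Y$ means $C(X\cup Y)=Y$. We have $C(Q)=\lfloor Q\rfloor$ for all $Q$. If $T$ is reachable and $a\in X=C(T)$, then $X_a=C(T\setminus\{a\})$.*

*Proof.* By (C1), $C(X)=X$ for $X\in\mathcal A$. So $\preceq$ is reflexive and satisfies (L1), and it is antisymmetric by definition. We use two facts about a reachable set $T$.

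(i) *If $Q\subseteq T$, there is a reachable $T'$ with $Q\subseteq T'\subseteq T$ and $C(T')=C(Q)$.* Continue deleting chosen elements outside $Q$ as long as there are any, and apply (C1).

(ii) *For $X\in\mathcal A$, we have $X\preceq C(T)$ if and only if $X\subseteq T$.* The if-part is (C1). Suppose $X\preceq C(T)$ and $X\not\subseteq T$. Let $e$ be the first element of $X$ deleted on the way to $T$, say from $T''$. Then $X\subseteq X\cup C(T)\subseteq T''$ and $e\in C(X)\cap C(T'')$. By (C2), $e\in C(X\cup C(T))=C(T)\subseteq T$, a contradiction.

Let $X\preceq Y\preceq Z$. By (i) and (ii), there are reachable sets $T'\subseteq T''$ with $C(T')=Y$ and $C(T'')=Z$, and then $X\subseteq T'$. Hence $X\preceq Z$ by (ii), and (C2) gives (L2).

Facts (i) and (ii) also show that $C(Q)$ is the greatest member contained in $Q$. Thus $C(X\cup Y)$ is an upper bound of $X$ and $Y$. Any upper bound equals $C(T)$ for a reachable $T\supseteq X\cup Y$, so it lies above $C(X\cup Y)$. Therefore joins exist and satisfy (L3). Since $\emptyset$ is the least member, $\mathcal A$ is a lattice. The last assertion follows from (ii). □

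**Example 2.3 (interval greedoids).** A *greedoid* is a family $\mathcal F\ni\emptyset$ of *feasible* subsets of $E$ such that, whenever $A,B\in\mathcal F$ and $|A|>|B|$, some element of $A$ lies in
$$\Gamma(B)=\{e\notin B:B\cup\{e\}\in\mathcal F\}.$$
It is an *interval greedoid* if $\Gamma(B)\cap\Gamma(B'')\subseteq\Gamma(B')$ for all feasible $B\subseteq B'\subseteq B''$; see [12].

Put $C(T)=\Gamma(B)$, where $B$ is a maximal feasible subset of $E\setminus T$. This does not depend on $B$. Indeed, if $e\in\Gamma(B)$, another maximal set can be augmented from $B\cup\{e\}$, and only by $e$. Condition (C1) holds because $B$ remains maximal in $E\setminus T'$, and (C2) follows by choosing nested maximal sets. So the sets $\Gamma(B)$ form a consecutive lattice, with $\Gamma(B)_a=\Gamma(B\cup\{a\})$.

The complements of the members of a convex geometry form an interval greedoid [12], and $\Gamma(E\setminus A)=\mathrm{ex}(A)$. Thus $X_a=\mathrm{ex}(\tau(X)\setminus\{a\})$, and (G) is the algorithm of [11] in this case.

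**Example 2.4 (lists).** Take a list of sets, ending with $\emptyset$, in which no set contains an earlier one. Let $C(T)$ be the first set of the list contained in $T$. Then (C1) always holds. The proof of fact (i) uses only (C1), and it shows that (C2) is equivalent to the following property: along every deletion sequence from $E$, each element lies in consecutive chosen sets.

When this property holds, (G) is the algorithm that scans the list and makes each $y(X)$ as large as the remaining weights allow. Every consecutive lattice arises in this way, by listing it along a linear extension from the top.

## 3 Proof of the main theorem

A *run* from $X$ is a sequence $X=X^0,a_0,X^1,a_1,\dots,X^k=\emptyset$ with $a_i\in X^i$ and $X^{i+1}=(X^i)_{a_i}$. By Lemma 2.1(a), $a_i\notin X^j$ for $j>i$. Hence there is a unique vector $x$ supported on $\{a_0,\dots,a_{k-1}\}$ with $r_{X^i}\cdot x=f(X^i)$ for all $i$. We call it the *greedy vector* of the run. Let $V(X)$ be the set of greedy vectors of runs from $X$. They are supported on $U(X)$, and $V(\emptyset)=\{0\}$.

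For $a\in X$ and $z\in V(X_a)$, let $(a,z)_X$ be the vector $x$ that agrees with $z$ outside $a$ and has
$$r_X(a)\,x(a)=f(X)-r_X\cdot z.\tag{3.1}$$
For $X\ne\emptyset$, these are exactly the vectors of $V(X)$. We abbreviate $(a,(b,z)_{X_a})_X$ to $(a,b,z)_X$.

Call $X$ *good* if every $x\in V(X)$ satisfies $r_W\cdot x\le f(W)$ for all $W\preceq X$, and $x(e)\le0$ for all $e\in S$.

**Lemma 3.1.** *Every element of $U(X)\setminus S$ is chosen in every run from $X$. If $X$ is good, so is every member below $X$.*

*Proof.* If $e\in U(X)\setminus S$, then $\{e\}\preceq X$ by (L1). By Lemma 2.1(a), $\{e\}$ stays below the current member until $e$ is chosen. Since the run ends at $\emptyset$, this must happen.

A vector $z\in V(X_a)$ agrees with $(a,z)_X$ on $U(X_a)$ and vanishes elsewhere. So $X_a$ is good if $X$ is. Every $W\prec X$ lies below some $X_a$, and we conclude by induction. □

The next lemma is the key to the size of the criterion. It allows us to optimize over all greedy vectors in one execution, even for certain weights of mixed sign.

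**Lemma 3.2.** *Let $Y$ be good, and let $u\in\mathbb R^E$ be non-negative on $U(Y)\setminus Y$. Then, whatever the tie-breaking,*
$$F_Y(u)=\max\{u\cdot z:z\in V(Y)\},$$
*and the greedy vector of the executed run attains the maximum. In particular, if $b\in Y$ minimizes $u(b)/r_Y(b)$, some maximizer has the form $(b,z)_Y$.*

*Proof.* Assume $Y\neq\emptyset$. The first value $y(Y)$ may be negative, but after the first step $w\ge0$ on $U(Y)$. This remains true, and all later values $y(W)$ are non-negative.

At the end, $u=\sum_W y(W)r_W+w$. The vector $w$ vanishes on the chosen elements, and hence on $U(Y)\setminus S$. Let $z\in V(Y)$. Then $r_Y\cdot z=f(Y)$, and goodness gives $w\cdot z\le0$ and $r_W\cdot z\le f(W)$ for all $W\preceq Y$. Therefore $u\cdot z\le\sum_W y(W)f(W)$. For the greedy vector of the executed run, all the inequalities used are equalities. □

By Lemma 2.1(b), the hypothesis on $u$ holds whenever all negative entries of $u$ lie in some member $X\succeq Y$. We use this repeatedly.

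**Lemma 3.3.** *(G) works if and only if every member of $\mathcal A$ is good.*

*Proof.* Suppose $\top$ is good. The output $y$ is feasible for (D), by Lemma 3.1. The greedy vector of the executed run is feasible for (P), and it has the same value by Lemma 3.2. So $y$ is optimal.

Conversely, suppose (G) works, and take a run $X^0,a_0,\dots,X^k$ from $\top$. Let $D\subseteq S$ be the set of elements that it does not choose, and put $c=\sum_i r_{X^i}+\chi^D$. Inductively, the weight vector at step $i$ is $w=\sum_{j\ge i}r_{X^j}+\chi^D$. The ratio $w(e)/r_{X^i}(e)$ equals $1$ for $e=a_i$ and exceeds $1$ for every other $e\in X^i$. So (G) follows the given run without ties, and $y(X^i)=1$ for $i<k$.

Since $y$ is optimal, (P) has an optimal solution $x$. Complementary slackness gives $r_{X^i}\cdot x=f(X^i)$ for all $i$, and $x=0$ on $D$. Thus $x$ is the greedy vector of the run, which is therefore feasible. So $\top$ is good, and Lemma 3.1 applies. □

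We now interpret the local inequalities in terms of greedy vectors.

**Lemma 3.4.** *Suppose that every member strictly below $X$ is good.*

- *(a) Inequality (1.2) holds if and only if $x(a)\le0$ for every $x=(a,z)_X$ with $z\in V(X_a)$.*
- *(b) Inequality (1.1) holds if and only if $x(a)\le x'(a)$ for every $z\in V(X_a\wedge X_b)$, where $x=(a,b,z)_X$ and $x'=(b,a,z)_X$.*

*Proof.* Part (a) follows from (3.1) and Lemma 3.2. For (b), we have
$$x(b)=\frac{f(X_a)-r_{X_a}\cdot z}{r_{X_a}(b)},\qquad x'(a)=\frac{f(X_b)-r_{X_b}\cdot z}{r_{X_b}(a)},$$
and $r_X(a)x(a)=f(X)-r_X\cdot z-r_X(b)x(b)$. Hence
$$r_X(a)\big(x(a)-x'(a)\big)=f(X)+(\alpha r_{X_a}+\beta r_{X_b}-r_X)\cdot z-\alpha f(X_a)-\beta f(X_b).$$
Maximize over $z$ by Lemma 3.2. □

**Lemma 3.5.** *If every member strictly below $X$ is good and the inequalities (1.1) and (1.2) hold at $X$, then $X$ is good.*

*Proof.* Consider $x=(a,z)_X$. Its sign constraints hold at $a$ by Lemma 3.4(a), and elsewhere because $X_a$ is good. Also $r_X\cdot x=f(X)$.

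Fix $W\prec X$. For $a\in X$, define
$$\rho(a)=\frac{r_W(a)}{r_X(a)},\qquad \mu(a)=\max\{r_W\cdot(a,z)_X:z\in V(X_a)\}.$$
We must show that $\mu(a)\le f(W)$. If $\rho(a)=0$, then $W\preceq X_a$, and this follows from the goodness of $X_a$. So it suffices to prove the following claim and to apply it repeatedly.

*Claim. If $\rho(a)>0$, there is $b\in X$ with $\rho(b)<\rho(a)$ and $\mu(a)\le\mu(b)$.*

If $x,x'\in V(X)$ differ only at $a$ and $b$, then $r_X\cdot(x-x')=0$ gives
$$r_W\cdot(x-x')=r_X(a)\,\big(\rho(a)-\rho(b)\big)\,\big(x(a)-x'(a)\big).\tag{3.2}$$
Thus it is enough to find $b\in X$ with $\rho(b)<\rho(a)$, a vector $x$ attaining $\mu(a)$, and a vector $x'$ of a run beginning with $b$, such that $x$ and $x'$ differ only at $a,b$ and $x(a)\le x'(a)$.

Put $v=r_W-\rho(a)r_X$. Since $v(a)=0$,
$$r_W\cdot(a,z)_X=\rho(a)f(X)+v\cdot z .$$
The negative entries of $v$ are at the elements $e\in X$ with $\rho(e)<\rho(a)$. In particular, Lemma 3.2 applies to $v$ and $X_a$.

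*Case 1: $v$ has a negative entry in $X_a$.* Let $b\in X_a$ minimize $v(b)/r_{X_a}(b)$. Then $b\in X$ and $\rho(b)<\rho(a)$. By Lemma 3.2, $\mu(a)$ is attained by some $x=(a,b,z)_X$ with $z\in V(X_a\wedge X_b)$.

If $a\in X_b$, take $x'=(b,a,z)_X$. Then $x(a)\le x'(a)$ by Lemma 3.4(b).

If $a\notin X_b$, then $a\in S$ and $X_a\wedge X_b=X_b$ by Lemma 2.1(c). Take $x'=(b,z)_X$. Then $x(a)\le0=x'(a)$.

*Case 2: $v$ has no negative entry in $X_a$.* Choose $b\in X\setminus W$. Then $\rho(b)=0<\rho(a)$, so $v(b)<0$ and $b\notin X_a$. By Lemma 2.1(c), $b\in S$ and $X_a\preceq X_b$. Moreover $a\in W\preceq X_b\preceq X$, so $a\in X_b$ by (L2), and $(X_b)_a=X_a$.

Let $x=(a,z)_X$ attain $\mu(a)$, and take $x'=(b,a,z)_X$. We have $x(b)=0\ge x'(b)$. Since $r_X\cdot x=r_X\cdot x'$, it follows that $x(a)\le x'(a)$. □

*Proof of Theorem 1.2.* If $f$ is locally submodular, then Lemma 3.5 and induction show that every member is good. So (G) works by Lemma 3.3.

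Conversely, suppose (G) works, so that every member is good. Lemma 3.4(a) gives (1.2). For $x$ and $x'$ as in Lemma 3.4(b), we have $r_{X_b}\cdot x\le f(X_b)=r_{X_b}\cdot x'$. The two vectors differ only at $a\in X_b$ and $b\notin X_b$. Hence $x(a)\le x'(a)$, which gives (1.1). □

## 4 Consequences of the main theorem

### 4.1 The minimal system in the 0-1 case

In this subsection $r_X=\chi^X$, and we write $x(W)=\chi^W\cdot x$.

**Lemma 4.1.** *Suppose that every member strictly below $X$ is good. If $Y=X_a$ and $Y'=X_b$ are distinct lower covers of $X$, then (1.1) is (1.3). If $Y=X_a$, then (1.2) is (1.4).*

*Proof.* We first show that, for good $M$ and $Q\subseteq P\subseteq M$,
$$F_M(\chi^P+\chi^Q)=f(\lfloor P\rfloor)+f(\lfloor Q\rfloor).\tag{4.1}$$
By Lemmas 3.1 and 3.2, we may break ties as we wish. While the current member is not contained in $P$, choose an element outside $P$, with $y=0$. By Lemma 2.1(a), this phase ends at $\lfloor P\rfloor$.

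By Lemma 2.1(b), $\chi^P$ agrees with $\chi^{\lfloor P\rfloor}$ on $U(\lfloor P\rfloor)$. Also, $F_W(u)$ depends only on the restriction of $u$ to $U(W)$, and $F_W(u+t\chi^W)=F_W(u)+tf(W)$. So the left side of (4.1) equals $f(\lfloor P\rfloor)+F_{\lfloor P\rfloor}(\chi^Q)$. The same argument evaluates the last term as $f(\lfloor Q\rfloor)$.

Distinct lower covers are incomparable, so $b\in X_a$ and $a\in X_b$. Put $M=Y\wedge Y'$. By Lemma 2.1(b), the sets $X,Y,Y'$ meet $U(M)$ only inside $M$, and by (L2), $X\cap M\subseteq Y\cap Y'$. Hence, on $U(M)$,
$$\chi^Y+\chi^{Y'}-\chi^X=\chi^P+\chi^Q,\quad\text{where } P=M\cap(Y\cup Y'),\ \ Q=(M\cap Y\cap Y')\setminus X.\tag{4.2}$$
Here $\lfloor P\rfloor=Y\sqcap Y'$. A member contained in $Y\cap Y'$ lies below $M$ by (L1), and so is contained in $M$ by (L2). Since $X=Y\vee Y'$, this gives $\lfloor Q\rfloor=Y\diamond Y'$. The first assertion now follows from (4.1).

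For the second, $-\chi^X=\chi^{Y\setminus X}-\chi^Y$ on $U(Y)$. Thus $F_Y(-\chi^X)=f(\lfloor Y\setminus X\rfloor)-f(Y)$. □

*Proof of Theorem 1.3.* Necessity follows from Theorem 1.2 and Lemmas 2.1(d), 3.3 and 4.1.

For sufficiency, assume (1.3) and (1.4), and suppose inductively that all members strictly below $X$ are good. We show that $X$ is good. Call $a\in X$ *principal* if $X_a$ is a lower cover of $X$.

*Step 1: if $a\in S$ is principal, every $x=(a,z)_X$ has $x(a)\le0$.* If $X$ has only one lower cover, this follows from (1.4) and Lemmas 4.1 and 3.4(a).

Otherwise take a principal $b$ with $X_b\ne X_a$. Then $b\in X\cap X_a$, so $b$ minimizes $-\chi^X$ on $X_a$. By (3.1) and Lemma 3.2, $x(a)$ is maximized by some $x=(a,b,z)_X$. Let $x'=(b,a,z)_X$. Then $x(a)\le x'(a)$ by (1.3) and Lemma 3.4(b), and $x'(a)\le0$ because $X_b$ is good.

*Step 2: if $a$ is principal and $W\prec X$, every $x=(a,z)_X$ has $x(W)\le f(W)$.* If $a\notin W$, use the goodness of $X_a$.

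Otherwise choose a principal $b$ with $W\preceq X_b$. Then $a\in X_b$ by (L2), so $X_a\neq X_b$ and $b\in X_a$. The vector $v=\chi^W-\chi^X$ takes its minimum value $-1$ at $b$, and $x(W)=f(X)+v\cdot z$. By Lemma 3.2, $x(W)$ is maximized by some $x=(a,b,z)_X$. Let $x'=(b,a,z)_X$. Since $x(a)\le x'(a)$ and $b\notin W$, we get $x(W)\le x'(W)$. Finally, $x'(W)\le f(W)$ because $X_b$ is good.

*Step 3: non-principal elements.* Let $a$ be non-principal, and choose a principal $b$ with $X_a\prec X_b$. By Lemma 2.1(c), we have $b\in S$, $a\in X_b$ and $(X_b)_a=X_a$. Compare $x=(a,z)_X$ with $x'=(b,a,z)_X$. We have $x(b)=0$ and $x(a)=x'(a)+x'(b)$, and $x'(b)\le0$ by Step 1. If $a\in S$, it follows that $x(a)\le x'(a)\le0$.

A member $W\preceq X$ that avoids $a$ lies below $X_a\prec X_b$, and so avoids $b$ too. Hence $x(W)\le x'(W)$ for every $W\prec X$, and Step 2 gives $x(W)\le f(W)$.

The remaining sign constraints of $(a,z)_X$ are those of $z$. So $X$ is good, and (G) works by Lemma 3.3.

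*Facets.* Each inequality is attached to a member $X$, and it bounds $f(X)$ from above by a linear form in values at members strictly below $X$. Assigning sufficiently small values along a linear extension of $\preceq$ therefore satisfies all the inequalities strictly. So the cone is full-dimensional. It remains to find, for each inequality, a function that violates this one only.

Fix an inequality attached to $X$, and first assign values below $X$ as just described. If it is the only inequality attached to $X$, choose $f(X)$ to violate it.

Otherwise it is (1.3) for a pair $\{Y,Y'\}$. Decrease $f(Y)$ and $f(Y')$ by a large number $t$. Since $Y$ and $Y'$ are maximal among the members strictly below $X$, the inequalities attached to these members remain valid. The reduced meet and the residue of two distinct lower covers lie below their meet, so they are not lower covers of $X$. Consequently the bound on $f(X)$ given by $\{Y,Y'\}$ drops by $2t$, and every other bound on $f(X)$ drops by at most $t$. For large $t$ we can choose $f(X)$ to violate just the given inequality.

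In both cases, complete $f$ by assigning sufficiently small values to the remaining members. □

### 4.2 Convex geometries

**Corollary 4.2.** *In the setting of Theorem 1.1, (G) works if and only if*
$$f(X)+f(X_a\sqcap X_b)+f(X_a\diamond X_b)\le f(X_a)+f(X_b)$$
*for all extreme sets $X$ and all distinct $a,b\in X$. These $\sum_X\binom{|X|}2$ inequalities are among those defining c-submodularity. Every finite linear system describing c-submodularity contains a positive multiple of each of them.*

*Proof.* The lower covers of $X$ are the distinct sets $X_a$ for $a\in X$, and $S=\emptyset$. So the first and last assertions follow from Theorems 1.3 and 1.1.

In (4.2) we now have $U(M)=\tau(X)\setminus\{a,b\}$, and both sides vanish outside this set. The sets $P$ and $Q$ are extreme, so they equal $X_a\sqcap X_b$ and $X_a\diamond X_b$. Thus (4.2) is the identity of characteristic vectors required in Theorem 1.1. □

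*Proof of Theorem 1.4.* Put $\varphi(X)=2^{|\tau(X)|-1}-1$ if $|X|\ge2$, and $\varphi(X)=0$ otherwise. If $X$ has distinct lower covers $Y,Y'$, then $|X|\ge2$ and $\varphi(X)\ge\varphi(Y)+\varphi(Y')+1$. Since $\varphi\geq0$, the function $f-\varepsilon\varphi$ satisfies all diamond inequalities.

The output $y$ of (G) does not depend on the right-hand side, so it is optimal for $f-\varepsilon\varphi$. For any feasible solution $y^*$ of (D), we obtain
$$\sum_X f(X)\big(y(X)-y^*(X)\big)\le\varepsilon\sum_X\varphi(X)\big(y(X)-y^*(X)\big)\le\varepsilon(2^{n-1}-1)\sum_{|X|\ge2}y(X).$$
The last sum is at most $\|c\|_1/2$, because $\sum_X|X|\,y(X)=\|c\|_1$.

For sharpness, let $E=\{1,\dots,n\}$. Let $\mathcal L$ consist of $\emptyset$ and the sets $\{1,\dots,k\}\cup\{j\}$ with $0\le k<j\le n$. This is a convex geometry whose extreme sets are all the sets of size at most two. Put $f(\{k,j\})=\varepsilon(2^k-1)$ for $1\le k<j$, and $f=0$ on smaller sets. The diamond inequalities are
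$$f(\{1,j\})\le f(\{1\})+f(\{j\})$$
and, for $2\le k<j$,
$$f(\{k,j\})+2f(\{k-1\})\le f(\{k-1,k\})+f(\{k-1,j\}).$$
Each is violated by exactly $\varepsilon$. For $c=\chi^{\{n-1,n\}}$, algorithm (G) returns the value $(2^{n-1}-1)\varepsilon$. The optimum is $0$, attained by two singletons. □

This example has $O(n^2)$ extreme sets but $2^{n-1}$ runs from $\top$. So comparing all adjacent runs takes exponentially many inequalities, whereas Corollary 4.2 uses $\binom n2$.

### 4.3 Interval greedoids and extended polymatroids

**Corollary 4.3.** *Let $\mathcal A=\{\Gamma(B):B\in\mathcal F\}$ for an interval greedoid $\mathcal F$, with 0-1 coefficients and $S=E$. Then (G) works if and only if the following hold for every $B\in\mathcal F$.*

1. *Whenever $a,b\in\Gamma(B)$ are distinct and $B\cup\{a,b\}\in\mathcal F$, inequality (1.3) holds for $X=\Gamma(B)$, $Y=\Gamma(B\cup\{a\})$ and $Y'=\Gamma(B\cup\{b\})$.*
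2. *If there is no such pair, then $f(\Gamma(B))\le0$.*

*Proof.* Let $X=\Gamma(B)$. The condition $b\in X_a$ is symmetric in $a$ and $b$. By Lemma 2.1(c), any two of the sets $X_a$ are therefore equal or incomparable, so they are exactly the lower covers of $X$. If there is only one lower cover, it is disjoint from $X$, and (1.4) becomes $f(X)\le0$. Now apply Theorem 1.3. □

For graphic matroids, (G) is Kruskal's algorithm. For the greedoid of arborescences with a given root, it is Dijkstra's algorithm. Corollary 4.3 thus describes all right-hand sides for which these two algorithms solve the associated cut-packing problems for every $c\geq0$.

Now let $\mathcal A=2^E$, ordered by inclusion, with arbitrary $r_X$ and $S=\emptyset$. The system of (P), together with $x\ge0$, is called an *extended polymatroid* if all $n!$ greedy vectors satisfy it. This condition underlies the polyhedral theory of priority indices in [1].

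**Corollary 4.4.** *This system is an extended polymatroid if and only if the exchange inequalities (1.1) hold and $f(X)\ge F_{X\setminus\{a\}}(r_X)$ for all $a\in X\subseteq E$.*

*Proof.* By Theorem 1.2 and Lemmas 3.1 and 3.3, the greedy vectors satisfy all row constraints if and only if (1.1) holds throughout. In that case, (3.1) and Lemma 3.2 show that the minimum of $r_X(a)x(a)$ over $x=(a,z)_X$ is $f(X)-F_{X\setminus\{a\}}(r_X)$. □

### 4.4 Hardness without consecutiveness

The scanning algorithm of Example 2.4 makes sense for any list of sets. The next theorem shows that no polynomial-time criterion covers all lists, unless $\mathrm P=\mathrm{NP}$. A related hardness result, for a different notion of greediness that involves upper bounds on the variables, appears in [4].

**Theorem 4.5.** *Given a list of non-empty sets, none containing an earlier one, and positive integers $p(R)$, it is coNP-hard to decide whether the scanning algorithm solves*
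$$\max\Big\{\sum_R p(R)y(R):\ \sum_R y(R)\chi^R\le c,\ y\ge0\Big\}$$
*for every $c\ge0$.*

*Proof.* Take a 3-CNF formula with $k$ variables and distinct clauses $K_1,\dots,K_m$, each on three distinct variables. The ground set consists of the $2k$ literals and one further element $g_\ell$ for each literal $\ell$. Put $N=3^m$, and list the following sets in this order:

1. $R_0=\{g_\ell:\ell\text{ a literal}\}$, with profit $kN-1$;
2. the sets $\{\ell,\bar\ell\}$, with profit $2N$;
3. the sets $\{\ell,g_\ell\}$, with profit $N$;
4. the clauses $K_j$, with profit $3^{m-j}$.

We show that scanning is always optimal if and only if the formula is unsatisfiable.

Suppose there is a satisfying assignment. Let $c$ be $0$ on the true literals and $1$ on all other elements. Scanning takes $y(R_0)=1$ and nothing else, with profit $kN-1$. Taking $\{\ell,g_\ell\}$ for every false literal $\ell$ gives $kN$, so scanning is not optimal.

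Suppose the formula is unsatisfiable. First omit $R_0$. Every remaining set satisfies
$$p(R)\ge\sum_{e\in R}\max\{p(R'):e\in R',\ R'\text{ later than }R\},\tag{4.3}$$
where an empty maximum is $0$. This makes scanning optimal on the shortened list. Indeed, let $y$ be the lexicographically largest optimum, and suppose $R$ is the first set at which $y$ differs from the scanning solution. Then $y(R)$ is the smaller value, so every saturated $e\in R$ lies in a later set with positive $y$. Raise $y(R)$ by a small $\delta$, and lower one such set by $\delta$ for each saturated $e$. By (4.3) the profit does not decrease, a contradiction.

Let $H(c)$ be the optimum for the shortened list. By duality,
$$H(c)=\min\{c\cdot x:\ x\ge0,\ x(R)\ge p(R)\text{ for all }R\ne R_0\}.$$
Choose a minimizer with $x(g_\ell)=\max\{0,N-x(\ell)\}$ for all $\ell$. For each variable, declare true one literal with $x(\ell)\ge N$, and declare its negation false. Some clause consists of false literals, and their values sum to at least $1$. Hence
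$$x(R_0)=kN-\sum_{\ell\text{ false}}\min\{N,x(\ell)\}\le kN-1=p(R_0).$$
It follows that $H(c+t\chi^{R_0})\le H(c)+t\,p(R_0)$ for all $c\ge0$ and $t\ge0$. So it is optimal to make $y(R_0)$ as large as possible and then to scan the rest. □

## 5 Summary and remarks

We have characterized the right-hand sides for which the dual greedy algorithm works on a consecutive lattice with arbitrary positive coefficients. In the 0-1 case we have found the facets of the resulting cone. For convex geometries with 0-1 coefficients, this gives the minimal form of c-submodularity and a sharp error bound.

Comparing two runs that differ by an interchange is a classical idea. It appears in the local characterization of submodular functions, and it is close to the facial and geometric analyses of [9, 10]. The additional ingredient here is Lemma 3.2. Consecutiveness confines the negative entries of the relevant weight vectors to the first row of a run, so one execution finds the worst of all continuations.

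The irredundancy in Theorem 1.3 does not extend to arbitrary coefficients. Let $\mathcal A=2^{\{1,2,3\}}$ and $S=\emptyset$, with all non-zero coefficients equal to $1$ except $r_{13}(3)=r_{23}(3)=\frac12$. After subtracting $r_X\cdot z$ from each $f(X)$ for a suitable $z$, we may assume that $f$ vanishes on singletons. The exchange inequalities then include
$$f(12)\le0,\qquad f(123)\le2f(13)+f(12),\qquad f(123)\le2f(23)+f(12).$$
These imply the exchange inequality $f(123)\le f(13)+f(23)$. We leave open a direct description of the facets for general coefficients.

## References

[1] D. Bertsimas and J. Niño-Mora, Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems, *Mathematics of Operations Research* **21** (1996) 257–306.

[2] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 1970, 69–87.

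[3] U. Faigle and M. Grabisch, A discrete Choquet integral for ordered systems, *Fuzzy Sets and Systems* **168** (2011) 3–17.

[4] U. Faigle, A. J. Hoffman and W. Kern, A characterization of nonnegative box-greedy matrices, *SIAM Journal on Discrete Mathematics* **9** (1996) 1–6.

[5] U. Faigle and W. Kern, Submodular linear programs on forests, *Mathematical Programming* **72** (1996) 195–206.

[6] U. Faigle, W. Kern and B. Peis, A ranking model for the greedy algorithm and discrete convexity, *Mathematical Programming* **132** (2012) 393–407.

[7] U. Faigle and B. Peis, Two-phase greedy algorithms for some classes of combinatorial linear programs, *ACM Transactions on Algorithms* **6** (2010).

[8] A. Frank, Increasing the rooted-connectivity of a digraph by one, *Mathematical Programming* **84** (1999) 565–576.

[9] S. Fujishige, Dual greedy polyhedra, choice functions, and abstract convex geometries, *Discrete Optimization* **1** (2004) 41–49.

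[10] H. Hirai, Greedy fans: a geometric approach to dual greedy algorithms, RIMS preprint, Kyoto University, 2005.

[11] K. Kashiwabara and Y. Okamoto, A greedy algorithm for convex geometries, *Discrete Applied Mathematics* **131** (2003) 449–465.

[12] B. Korte, L. Lovász and R. Schrader, *Greedoids*, Springer, Berlin, 1991.

[13] U. Krüger, Structural aspects of ordered polymatroids, *Discrete Applied Mathematics* **99** (2000) 125–148.

[14] B. Peis, J. Verschae and A. Wierz, The primal-dual greedy algorithm for weighted covering problems, arXiv:1704.08522, 2017.
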